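# THE LIMITS OF MARGINAL TWO-SAMPLE TESTS BEYOND THE CRAMÉR–VON MISES DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qiu, Xu and Zhu (2021) compare two $p$-dimensional samples by summing marginal Cramér–von Mises distances, and ask for a Kolmogorov–Smirnov counterpart. We determine how far such an extension can go. Consider continuous marginals, independent coordinates and comparable sample sizes with total $N$. In the root mean square of the marginal $L^q$ distances, $2\le q\le\infty$, the minimax separation rate is $(N^2p)^{-1/4}+(N^5p)^{-(q+1)/(6q)}$. Thus, for $q>2$, the Cramér–von Mises rate is attainable if and only if $p=O(N^{(4q+10)/(q-2)})$, which is $p=O(N^4)$ in the Kolmogorov–Smirnov case. One randomized rank test attains all these rates, and the result extends to coordinates with a known bound on their dependence. Under independence, as $N$ and $p$ diverge, we also obtain the exact minimax power on both sides of the threshold. Above it, the constant is explicit, and the key statistic counts long runs minus singleton runs. Finally, for equal sample sizes, summing any fixed power $\gamma\ge1$ of the marginal Kolmogorov–Smirnov statistics is suboptimal however $N$ and $p$ diverge.

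**Key words and phrases:** High dimension, Kolmogorov–Smirnov distance, minimax lower bound, rank test, runs, two-sample test.

## 1. Introduction

Let $\mathbf x_1,\ldots,\mathbf x_m$ and $\mathbf y_1,\ldots,\mathbf y_n$ be independent random samples in $\mathbb R^p$, with continuous marginal distribution functions $F_k$ and $G_k$. When $p$ is large, a tractable form of the two-sample problem is to test
$$H_0:F_k=G_k\quad\text{for all }1\le k\le p.\tag{1.1}$$
Write $N=m+n$ and $H_k=(mF_k+nG_k)/N$. Qiu, Xu and Zhu (2021) test (1.1) by estimating $Q=\sum_k\int(F_k-G_k)^2dH_k$. Their procedure needs no moments, and they stress that it imposes no relation between $p$ and $N$. For independent coordinates, its null standard deviation is of order $p^{1/2}/N$, which corresponds to marginal differences of size $(N^2p)^{-1/4}$. They close by proposing an extension to the Kolmogorov–Smirnov distance. This raises the question of whether differences of the same size remain detectable in that stronger distance.

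Several earlier works are related. Cousido-Rocha, de Uña-Álvarez and Hart (2019) tested (1.1) with characteristic functions. Kim, Balakrishnan and Wasserman (2020) and Banerjee and Ghosh (2022) found minimax rates in quadratic distances between joint distributions. Exact testing constants are classical in Gaussian models (Ingster and Suslina (2003)), and Kipnis (2026) reviews them for uniformity testing. Vuursteen et al. (2023) quantified the loss from combining scalar test statistics in a Gaussian model.

The closest work is Diakonikolas, Kane and Nikishkin (2015). They compare two univariate distributions in the $\mathcal A_k$ distance, the largest total discrepancy over partitions into $k$ intervals. They show that the sample complexity at distance $\varepsilon$ is of order $\max(k^{4/5}\varepsilon^{-6/5},k^{1/2}\varepsilon^{-2})$. Placing our coordinates end to end, with $k\asymp p$ and $Np$ observations, formally gives the two Kolmogorov–Smirnov exponents below, so these exponents should be credited to them. We also borrow three of their ideas: a Ramsey reduction to ranks, perturbations that two observations cannot reveal, and the pairing of runs with a multiscale statistic. Their theorem does not cover other $L^q$ distances or dependent coordinates, and it gives no constants.

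In this paper, we establish three results.

1. We find the minimax rate for every $q\in[2,\infty]$, under a known dependence bound. Among these distances, only the Cramér–von Mises distance keeps its rate in all dimensions.
2. For independent coordinates, we find the exact asymptotic minimax power below and above the critical dimension. Above it, the ordinary runs statistic is inefficient, and a modified one gives the optimal constant.
3. For independent coordinates and equal sample sizes, we show that sums of Kolmogorov–Smirnov statistics miss the optimal rate.

Section 2 defines the statistics and states the first two results. Section 3 gives the third, and Section 4 concludes. All proofs are in the Supplementary Material below.

## 2. The Test Procedure and Its Optimality

### 2.1. Notation

Put $\lambda=m/N$, $\tau=\lambda(1-\lambda)$ and $d_k=(F_k-G_k)\circ H_k^{-1}$ on $[0,1]$. For $2\le q\le\infty$, define
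$$\rho_q\overset{\rm def}=\Big(p^{-1}\sum_{k=1}^p\|d_k\|_q^2\Big)^{1/2},\qquad \theta\overset{\rm def}=\frac{q+1}{3q},\qquad a_q\overset{\rm def}=\frac{4q+10}{q-2}.$$
For $q=\infty$, read $\theta=1/3$ and $a_q=4$. We use $a_q$ only for $q>2$. Note that $Q=p\rho_2^2$, and that $\|d_k\|_\infty$ is the Kolmogorov–Smirnov distance.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. For a given model, let
$$\pi_q(\varepsilon)\overset{\rm def}=\sup_\phi\inf_{\rho_q\ge\varepsilon}E\phi,\qquad \varepsilon_q^*\overset{\rm def}=\inf\{\varepsilon:\pi_q(\varepsilon)\ge1-\beta\}.$$
The supremum is over all level-$\alpha$ tests of (1.1), whether or not they are based on ranks. We set $\pi_q(\varepsilon)=1$ if the alternative is empty.

### 2.2. Two rank statistics

Assume $m\ge n$ and fix a coordinate $k$. For each $i\le n$, select $X_{ik}$ with probability $\lambda$ and give it the score $1-\lambda$. Otherwise select $Y_{ik}$ and give it the score $-\lambda$. The selections are independent over $i$ and $k$. Let $s_1,\ldots,s_n$ be the scores in increasing order of the selected values, and let $s_j=0$ for all other $j$. Define
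$$M_r=\sum_{i\in\mathbb Z}(s_{i+1}+\cdots+s_{i+r})^2,\qquad V_r=\frac{M_r-\tau nr}{(nr^3)^{1/2}},\qquad T_k=V_2+n^{-1/4}\sum_{r=2}^{n-2}r^{-3/4}V_r.$$

The second statistic uses all $N$ values of coordinate $k$. Let $\xi_i=1$ if the $i$th smallest belongs to the first sample, and $\xi_i=0$ otherwise. We call $(\xi_1,\ldots,\xi_N)$ the *word*. With indices modulo $N$, define
$$W_k=\sum_{i=1}^N(\xi_i\xi_{i+1}-\xi_i\xi_{i+2}).$$
When the word is read on a circle, $2W_k$ is the number of runs of length at least two minus the number of runs of length one. Run counts go back to Wald and Wolfowitz (1940) and Mood (1940).

### 2.3. The separation rate

We use two conditions.

(C1) The marginals are continuous, $m\ge n\ge4$, and $\tau\ge\tau_0$ for a fixed $\tau_0>0$.

(C2) For a given integer $1\le\Lambda\le p$ and all bounded measurable $f_k$, we have $\operatorname{var}\{\sum_kf_k(X_{1k})\}\le\Lambda\sum_k\operatorname{var}\{f_k(X_{1k})\}$. The same holds for $\mathbf y_1$.

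Condition (C2) holds with $\Lambda=1$ under independence, and always holds with $\Lambda=p$. It holds with $\Lambda=\min(2b+1,p)$ if coordinates more than $b$ apart are independent.

**Theorem 1.** *In the model defined by (C1)–(C2), for all $2\le q\le\infty$,*
$$\varepsilon_q^*\asymp\Big(\frac{\Lambda}{N^2p}\Big)^{1/4}+\Big(\frac{\Lambda}{N^5p}\Big)^{\theta/2},$$
*with constants depending only on $\alpha,\beta,\tau_0$. For a suitable constant $C_\alpha$, the test that rejects when $\sum_kT_k>C_\alpha(\Lambda p)^{1/2}$ attains this rate for every $q$. The same statements hold, with $\Lambda=1$, in the model with independent coordinates.*

For $q>2$, the two terms are equal at $p/\Lambda=N^{a_q}$. The critical exponents for $q=3,4,8,\infty$ are $22,13,7,4$. For $q=2$, the first term always dominates.

### 2.4. The exact minimax power

Let $\mathcal L$ be the set of Lipschitz functions on $[0,1]$ that vanish at both endpoints. Let $\nu_q$ be the distance in $L^2([0,1]^2)$ from zero to the convex hull of
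$$\{f'\otimes f':f\in\mathcal L,\ \|f\|_q=1\}.$$
We show in Section S5 that $\nu_q>0$ and $\nu_2=\sqrt{90}$. Write $\Phi$ for the standard normal distribution function and $z_{1-\alpha}$ for its $1-\alpha$ quantile.

**Theorem 2.** *Assume (C1) and independent coordinates. Fix $q\in[2,\infty]$ and $t>0$, and let $N,p\to\infty$. Then $\pi_q(\varepsilon)\to\Phi(t-z_{1-\alpha})$ in each of the following cases.*

*(i) Either $q=2$, or $q>2$ and $p/N^{a_q}\to0$; and*
$$\nu_q\tau N(p/2)^{1/2}\varepsilon^2\to t.$$

*(ii) We have $q>2$, $p/N^{a_q}\to\infty$, and*
$$\frac{\sqrt2}3\tau N^{5/2}p^{1/2}\delta^3\to t,$$
*where $\delta=\{(q+1)\varepsilon^q\}^{1/(q+1)}$ for $q<\infty$, and $\delta=\varepsilon$ for $q=\infty$.*

For $q=2$, the quantity in (i) is asymptotically $Q$ divided by the null standard deviation from (2.8) of Qiu, Xu and Zhu (2021). Their signal-to-noise ratio therefore cannot be improved, even by a constant factor. For the Kolmogorov–Smirnov distance with $m=n$ and $p/n^4\to\infty$, the minimax power is
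$$\Phi\big(\tfrac23n^{5/2}p^{1/2}\varepsilon^3-z_{1-\alpha}\big)+o(1).$$

The optimum in (ii) is approached by spending almost all of the level on $\sum_kW_k$ and the rest on $\sum_kT_k$. Against the least favorable prior, the total number of runs has limiting power only $\Phi(t/\sqrt2-z_{1-\alpha})$.

## 3. Comparison with Sums of Kolmogorov–Smirnov Statistics

Let $\widehat K_k=\|\widehat F_k-\widehat G_k\|_\infty$, where hats denote empirical distribution functions. The most direct extension of the Cramér–von Mises procedure is a sum of the $\widehat K_k$ or of their squares. Such a sum is suboptimal even with exact critical values.

**Theorem 3.** *Assume continuous marginals, independent coordinates and $m=n$, and let $n,p\to\infty$. Fix $\gamma\ge1$, and let $\phi$ be a level-$\alpha$ test that rejects for large values of $\sum_k\widehat K_k^\gamma$. If $\varepsilon=o(n^{-1/2}p^{-1/6})$, then*
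$$\limsup\ \inf_{\rho_\infty\ge\varepsilon}E\phi\le\alpha.$$

By Theorem 1, these tests lose a factor of order at least $\min(p^{1/12},n^{1/3})$ in separation. This factor diverges whatever the relation between $n$ and $p$.

## 4. Conclusion

For independent coordinates, the Cramér–von Mises rate extends to the Kolmogorov–Smirnov distance up to dimension $N^4$, and no test extends it further. Even in that range, adding Kolmogorov–Smirnov statistics does not achieve it.

Some questions remain open. In the window $p\asymp N^{a_q}$, we have the rate but not the constant. We have no closed form for $\nu_q$ when $q>2$. Under dependence, our critical value requires the bound $\Lambda$. Finally, the hard alternatives above the threshold are irregular, so that lower bound does not address models with smooth densities.

## Supplementary Material

Constants $c,C>0$ depend only on $\alpha,\beta,\tau_0$, unless stated otherwise. We write $(n)_j=n(n-1)\cdots(n-j+1)$, and drop $k$ when treating one coordinate.

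Applying $H$ to the data leaves the ranks unchanged almost surely. When studying rank statistics, we may therefore take $F$ and $G$ to have densities $1+(1-\lambda)d'$ and $1-\lambda d'$ on $[0,1]$. In particular,
$$d(0)=d(1)=0,\qquad -1/(1-\lambda)\le d'\le1/\lambda.\tag{S.1}$$

### S1. The multiscale statistic

Extend $d$ by zero, and put $\omega(h)=\int_{\mathbb R}\{d(u+h)-d(u)\}^2du$ and $\mu=ET$.

**Lemma 1.** *We have $\mu\ge0$, with equality if $F=G$, and $\operatorname{var}T\le C(1+\mu)$. Moreover, $d=\ell+e$, where $\ell$ vanishes outside $[-1,1]$ and, for all $h\ge0$ and $2\le q\le\infty$,*
$$\|e\|_q\le C(\mu N^{-5/2})^\theta,\qquad \omega(h)\le C\mu N^{-5/2}(1+Nh)^2,\tag{S.2}$$
$$\|\ell(\cdot+h)-\ell\|_\infty\le C(h+N^{-1})^{1/8}(\mu/N)^{1/2}.\tag{S.3}$$
*Consequently, $\|\ell\|_\infty\le C(\mu/N)^{1/2}$ and*
$$\|d\|_q\le C(\mu/N)^{1/2}+C(\mu N^{-5/2})^\theta.\tag{S.4}$$

**Proof.** *The mean.* The selected values are independent and uniform. A score has second moment $\tau$, and conditional mean $\tau d'(u)$ given the value $u$. Since $M_r=\sum_{i,j}(r-|i-j|)_+s_is_j$,
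$$EM_r-\tau nr=(n)_2\tau^2\iint d'(u)d'(v)k_r(|u-v|)\,du\,dv,$$
where $k_r(h)=E\{r-1-\mathrm{Bin}(n-2,h)\}_+$. For $2\le r\le n-2$, we have $k_r(1)=k_r'(1)=0$ and
$$k_r''(h)=(n-2)(n-3)\operatorname{pr}\{\mathrm{Bin}(n-4,h)=r-2\}.$$
Thus $k_r(x)=\int_0^1(h-x)_+k_r''(h)dh$. Because $\iint d'(u)d'(v)(h-|u-v|)_+\,du\,dv=\omega(h)$,
$$EM_r-\tau nr=(n)_4\tau^2\int_0^1\operatorname{pr}\{\mathrm{Bin}(n-4,h)=r-2\}\,\omega(h)\,dh.$$
Hence $EV_r\ge0$, with equality if $d=0$. Summing over $r$ and applying Jensen's inequality to $x^{-9/4}$ gives
$$\mu\ge cn^{7/2}\int_0^1\big\{(1-h)^{n-4}+n^{-1/4}(2+nh)^{-9/4}\big\}\omega(h)\,dh.\tag{S.5}$$

*The variance.* Put $Z_i=s_{i+1}+\cdots+s_{i+r}$. Deleting the observation of rank $j$ removes the window sum $Z_{j-1}$, changes each of $Z_{j-r},\ldots,Z_{j-2}$ by at most 2, and preserves the others. Since $|Z_i|\le r$, the squared change in $M_r$ is at most
$$2r^2Z_{j-1}^2+64r\sum_{i=j-r}^{j-2}(Z_i^2+1).$$
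Summing over $j$, the Efron–Stein inequality gives $\operatorname{var}M_r\le66r^2(EM_r+n)$. Therefore $\operatorname{var}V_r\le C(1+EV_r)$. The weights in $T$ sum to at most 5, so the Cauchy–Schwarz inequality gives $\operatorname{var}T\le C(1+\mu)$.

*The decomposition.* By (S.5),
$$\int_0^{1/n}\omega\le C\mu n^{-7/2},\qquad\int_0^h\omega\le Ch^{9/4}\mu/n\quad(1/n\le h\le1).$$
Averaging $\omega(h)\le2\omega(u)+2\omega(h-u)$ over $u\in[0,h]$ gives $\omega(h)\le4h^{-1}\int_0^h\omega$.

Let $\ell_g(x)=g^{-1}\int_0^gd(x+u)du$, $\ell=\ell_{1/n}$ and $e=d-\ell$. Then
$$\|e\|_2^2\le n\int_0^{1/n}\omega\le C\mu n^{-5/2},\qquad\|\ell'\|_2^2=n^2\omega(1/n)\le C\mu n^{-1/2}.$$
The bound on $\omega$ in (S.2) follows from $\omega(h)\le8\|e\|_2^2+2h^2\|\ell'\|_2^2$. As $e$ is $2/\tau$-Lipschitz, $\|e\|_\infty^3\le C\|e\|_2^2$. The inequality $\|e\|_q\le\|e\|_2^{2/q}\|e\|_\infty^{1-2/q}$ then completes (S.2).

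The preceding bounds show that $\omega(h)\le Cg^{5/4}\mu/n$ whenever $g\ge\max(h,1/n)$. For such $g$,
$$\|\ell_g(\cdot+h)-\ell_g\|_\infty\le\{\omega(h)/g\}^{1/2}\le Cg^{1/8}(\mu/n)^{1/2}.$$
Since $\ell_{2g}-\ell_g=\{\ell_g(\cdot+g)-\ell_g\}/2$, a geometric sum gives $\|\ell-\ell_g\|_\infty\le Cg^{1/8}(\mu/n)^{1/2}$ for $g=2^j/n$, $j\ge0$. Taking the smallest such $g\ge h$ proves (S.3). Setting $h=2$ bounds $\|\ell\|_\infty$, and (S.4) follows. ∎

### S2. The hard alternatives

Let $P_0$ be the uniform law on words with $m$ ones. For a prior $\Pi$ on pairs of densities on $[0,1]$, let $P_\Pi$ be the resulting law of the word. The next lemma adapts the reduction of Diakonikolas, Kane and Nikishkin (2015).

**Lemma 2.** *For every $\eta>0$, there are a random strictly increasing map $\Psi$, independent of the data, and a Markov kernel $\Gamma$ with the following property. The samples transformed by $\Psi$ have law within $\eta$ of $\Gamma P_\Pi$ in total variation under $\Pi$, and within $\eta$ of $\Gamma P_0$ when both densities are uniform.*

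**Proof.** Split $[0,1)$ into $M$ equal cells. By dominated convergence, for large $M$ we incur an arbitrarily small error by replacing the densities with their cell averages and assuming that the observations occupy distinct cells. The occupied cells then form an $N$-subset $S$ of $\{0,\ldots,M-1\}$. Fix one such subset $S_0$, and fix $\eta'>0$.

For each $S$, let $f_S$ be a $[0,1]$-valued function on the $N$-subsets of $\{1,\ldots,M'\}$. Color these subsets by a fine discretization of the vector $(f_S)_S$. By Ramsey's theorem, there is an $M'$, not depending on the functions, for which some $M$-set has all its $N$-subsets of one color. Its increasing enumeration $\varphi$ satisfies
$$\sum_S\{f_S(\varphi(S))-f_S(\varphi(S_0))\}\le\eta'.$$
The left side is linear in $(f_S)_S$. The minimax theorem therefore gives a random $\varphi$ for which the inequality holds in expectation for all $(f_S)_S$. Hence, for every $S$, the laws of $\varphi(S)$ and $\varphi(S_0)$ are within $\eta'$.

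Set $\Psi(u)=\varphi(\lfloor Mu\rfloor)+Mu-\lfloor Mu\rfloor$. The transformed data are determined by the word, the set $\varphi(S)$, independent uniform fractional parts, and independent uniform orderings within each sample. Let $\Gamma$ build the data from the word in this way, with $\varphi(S_0)$ in place of $\varphi(S)$. ∎

The map $\Psi$ preserves continuity of the marginals and every $\|d\|_q$. We may apply it independently in each coordinate, with $\eta$ arbitrarily small. Lower bounds for testing products of $P_0$ against products of $P_\Pi$ therefore apply to all tests.

Define the *sorting prior* $\Pi_\delta$ as follows. Draw $u_0$ uniformly from $[0,1-\delta]$, and let both densities equal one outside $I=(u_0,u_0+\delta)$. Within $I$, one density equals 2 on the left half and 0 on the right half, and the other does the reverse. A fair coin decides which is which. Direct integration gives
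$$\|d\|_q=(q+1)^{-1/q}\delta^{3\theta},\qquad\|d\|_\infty=\delta.\tag{S.6}$$

**Lemma 3.** *Let $N\delta\le1$ and $L=dP_{\Pi_\delta}/dP_0$. In $L^2(P_0)$,*
$$\|L-1\|\le CN^{5/2}\delta^3,\qquad\|L-1-N^2\delta^3W/3\|\le CN^{5/2}\delta^3(N\delta+N^{-1/2}).$$

**Proof.** Start from uniform samples, and move each observation in $I$ to the half assigned to its sample. This sorts a window of $J\sim\mathrm{Bin}(N,\delta)$ consecutive letters. Given $J=j$, the number of letters before the window is uniform on $\{0,\ldots,N-j\}$. The window is independent of the original word. Thus
$$L-1=\sum_j\operatorname{pr}(J=j)\bar L_j,\qquad\bar L_j=\frac1{N-j+1}\sum_{i=0}^{N-j}\{L_j(\xi_{i+1},\ldots,\xi_{i+j})-1\},$$
where, for a window $w$ containing $a$ ones,
$$L_j(w)=\frac12\binom ja\{1(w\text{ is nondecreasing})+1(w\text{ is nonincreasing})\}.$$

We have $L_j\equiv1$ for $j\le2$. In general, $0\le L_j\le2^j$, and $L_j$ has conditional mean one given the letters outside its window. Disjoint windows therefore give orthogonal terms, and
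$$\|\bar L_j\|^2\le\frac{2j\,2^j}{N-j+1}\le\frac{2^{j+1}j^2}N.$$
As $\operatorname{pr}(J=j)\le(N\delta)^j/j!$, the first bound follows. The terms with $j\ge4$ contribute at most $C(N\delta)^4N^{-1/2}$.

Finally,
$$L_3(w)-1=w_1w_2+w_2w_3-2w_1w_3+(w_1-2w_2+w_3)/2.$$
Hence $(N-2)\bar L_3=2W+O(1)$, and in particular $\|W\|\le CN^{1/2}$. Since $\operatorname{pr}(J=3)/(N-2)=N^2\delta^3\{1+O(N\delta+N^{-1})\}/6$, the second bound follows. ∎

### S3. Proof of Theorem 1

*Upper bound.* Let $\bar T_k=E(T_k\mid\text{data})$, and reveal the $N$ vectors one at a time. Given the past, each martingale increment of $\bar T_k$ is a centered function of the $k$th coordinate of the new vector. Applying (C2) at each step gives $\operatorname{var}\sum_k\bar T_k\le\Lambda\sum_k\operatorname{var}\bar T_k$. The random selections are independent across coordinates, so Lemma 1 yields
$$\operatorname{var}\sum_kT_k\le\Lambda\sum_k\operatorname{var}T_k\le C\Lambda\Big(p+\sum_k\mu_k\Big).\tag{S.7}$$

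By Chebyshev's inequality, the test has level $\alpha$ for a suitable $C_\alpha$. Since $\Lambda\le p$, it has power at least $1-\beta$ whenever $\bar\mu=p^{-1}\sum_k\mu_k\ge C(\Lambda/p)^{1/2}$. As $2\theta\le1$, (S.4) and Jensen's inequality give
$$\rho_q\le C(\bar\mu/N)^{1/2}+C(\bar\mu N^{-5/2})^\theta.$$
This proves the upper bound.

*Lower bound.* Generate $p_0=\lceil p/\Lambda\rceil$ independent coordinates, and fill the $p$ positions by using each at most $\Lambda$ times. Then (C2) holds. Under both priors below, all coordinates have the same $\|d\|_q$, so copying preserves $\rho_q$. It suffices to make the chi-squared divergence from the null small.

First let $F$ be uniform, and let $G$ have density $1\pm a\operatorname{sign}(1/2-u)$, with independent fair signs across coordinates. Then $\rho_q\ge\rho_2=a/\sqrt{12}$. One plus the divergence equals
$$\big[\{(1+a^2)^n+(1-a^2)^n\}/2\big]^{p_0}\le\exp(p_0n^2a^4/2).$$
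Taking $a=c(N^2p_0)^{-1/4}$ gives the first term of the rate.

The second term can exceed the first only if $p_0>N^4$. In that case, use $\Pi_\delta$ with $\delta=c(N^5p_0)^{-1/6}\le1/N$. By Lemma 3, the divergence between the laws of the $p_0$ words is at most $\exp(Cc^6)-1$. Lemma 2 and (S.6) complete the proof. ∎

### S4. The statistic $W$

We use the following coupling. Write $X_i=F^{-1}(U_i)$ and $Y_j=G^{-1}(U_j')$ with independent uniform variables. The pairs $(X_i,Y_j)$ and $(U_i,U_j')$ can be ordered differently only if $|U_i-U_j'|\le\|d\|_\infty$. Therefore
$$E(\text{number of discordant pairs})\le2mn\|d\|_\infty.\tag{S.8}$$

In this section, $d$ is extended with period one and norms are taken over one period. Put $K(x)=(N/2)e^{-N|x|}$ and $\tilde d=d-K*d$.

**Lemma 4.** *As $N\to\infty$, uniformly in $F$ and $G$,*
$$EW=2\tau^2N^3\|\tilde d\|_2^2+O(\mu N^{-1/2}),\qquad E(W-EW)^4\le CN^2.$$
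*If $\|d\|_\infty=o(N^{-3/2})$, then $\operatorname{var}W\sim2\tau^2N$.*

**Proof.** *Central moments.* Changing one observation changes $W$ by a bounded amount. The bounded differences inequality gives the fourth moment bound.

The quadratic form $W$ has coefficients $\pm1$ on $2N$ pairs, and zero row sums. Grouping products of pairs by their overlap gives, under the null, $EW=0$ and
$$EW^2=2N\Big\{\frac{(m)_2}{(N)_2}-2\frac{(m)_3}{(N)_3}+\frac{(m)_4}{(N)_4}\Big\}\sim2\tau^2N.$$
Let $W^0$ be computed from the uniform variables in the coupling. An adjacent transposition changes $W$ by a bounded amount, so (S.8) gives $E|W-W^0|=o(N^{1/2})$ when $\|d\|_\infty=o(N^{-3/2})$. The centered difference, divided by $N^{1/2}$, then tends to zero in $L^1$ and is bounded in $L^4$. It therefore tends to zero in $L^2$, which proves the variance claim.

*The mean.* View $[0,1)$ as a circle. Let $a$ and $b$ be the $F$-mass and $G$-mass of the directed arc from $X_1$ to $X_2$. In the $F$-scale, this arc has uniform length and an independent uniform starting point. Hence $a$ is uniform and $E(b\mid a)=a$. For any polynomial $\psi$, Taylor's formula gives
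$$E\{\psi(a,b)-\psi(a,a)\}=\int\partial_2^2\psi\,d\Omega,\tag{S.9}$$
where $\Omega$ is the positive measure on $[0,1]^2$ defined by
$$\int f\,d\Omega=E\Big\{(b-a)^2\int_0^1(1-s)f(a,a+s(b-a))\,ds\Big\}.$$

Let $\omega_\circ(h)=\|d(\cdot+h)-d\|_2^2$. We have $\omega_\circ\le2\omega$ on $[0,1]$, so by periodicity $\omega_\circ$ obeys the bound on $\omega$ in (S.2). The arc length $\lambda a+(1-\lambda)b$ has density
$$1+(1-\lambda)^2\int_0^1d'(u)d'(u+h)\,du=1+(1-\lambda)^2\omega_\circ''(h)/2.$$
Apply (S.9) to $\psi(a,b)=f(\lambda a+(1-\lambda)b)$, and integrate by parts twice. Both $\omega_\circ$ and $\omega_\circ'$ vanish at 0 and 1, so
$$\int f''(\lambda a+(1-\lambda)b)\,d\Omega=\frac12\int_0^1f''(h)\omega_\circ(h)\,dh$$
for every polynomial $f$. Thus the image of $\Omega$ under $h=\lambda a+(1-\lambda)b$ has density exactly $\omega_\circ/2$.

Now $EW=E\psi(a,b)$ for
$$\psi=(m)_2\{\operatorname{pr}(Z=0)-\operatorname{pr}(Z=1)\},$$
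where $Z$ is a sum of independent $\mathrm{Bin}(m-2,a)$ and $\mathrm{Bin}(n,b)$ variables. The term $E\psi(a,a)$ is the null mean, which is zero. Define $Z'$ like $Z$, with $n-2$ in place of $n$. Then, with $Nh=ma+nb$,
$$\partial_2^2\psi=(m)_2(n)_2\{3\operatorname{pr}(Z'=0)-\operatorname{pr}(Z'=1)\}=\tau^2N^4\big\{(3-Nh)e^{-Nh}+O(N^{-1}e^{-Nh/4})\big\}.$$
Here we used $|(1-a)^{m-j}-e^{-ma}|\le Cm^{-1}e^{-ma/2}$, valid for $0\le j\le3$ and $m\ge12$, and its analogue for $b$.

Integrate against $\Omega$, and use (S.2) to bound the error and the integral over $h>1$. This gives
$$EW=\frac{\tau^2N^4}2\int_0^\infty(3-Nh)e^{-Nh}\omega_\circ(h)\,dh+O(\mu N^{-1/2}).$$
In terms of the Fourier coefficients of $d$, $\omega_\circ(h)=2\sum_j|\hat d_j|^2(1-\cos2\pi jh)$. Also,
$$\int_0^\infty(3-z)e^{-z}(1-\cos yz)\,dz=2\Big(\frac{y^2}{1+y^2}\Big)^2.$$
At $y=2\pi j/N$, the factor $y^2/(1+y^2)$ is the Fourier multiplier of $d\mapsto\tilde d$. Parseval's identity completes the proof. ∎

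We also need an elementary sharp inequality of the type studied by Sz.-Nagy (1941).

**Lemma 5.** *Let $f$ be a Lipschitz function of period one that has a zero and obeys the slope bounds in (S.1). Then*
$$\|f\|_q\le(q+1)^{-1/q}(3\|f\|_2^2)^\theta\qquad(2\le q\le\infty),$$
*where the first factor is one for $q=\infty$.*

**Proof.** Put $\delta=(3\|f\|_2^2)^{1/3}$, and let $v(y)$ be the measure of $\{|f|>y\}$. For $0\le y<y'<\|f\|_\infty$, the function $|f|$ crosses $(y,y')$ once with $f$ rising and once with $f$ falling. These crossings take time at least $\lambda(y'-y)$ and $(1-\lambda)(y'-y)$. Hence $v(y)+y$ is nonincreasing on $[0,\|f\|_\infty)$. It follows that $v(y)\ge\|f\|_\infty-y$, and so $\|f\|_\infty\le\delta$.

The function $g(y)=v(y)-(\delta-y)_+$ is therefore nonnegative up to some $y_0$ and nonpositive afterward. Moreover, $\int yg(y)dy=0$. Thus $\int y^{q-1}g=\int y(y^{q-2}-y_0^{q-2})g\le0$, which says that $\|f\|_q^q\le\delta^{q+1}/(q+1)$. ∎

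### S5. Proof of Theorem 2

*The constant $\nu_q$.* For $f\in\mathcal L$, write $f'=\sum_{j\ge1}f_je_j$ with $e_j(u)=\sqrt2\cos j\pi u$. Then
$$\|f\|_q^2\le C\Big(\sum_j|f_j|/j\Big)^2\le C\sum_jj^{-2/3}f_j^2.$$
The kernel $\sum_jj^{-2/3}e_j\otimes e_j$ is square integrable, so $\nu_q>0$. Since $\|f\|_2^2=\sum_jf_j^2/(j\pi)^2$ and $\sum_j(j\pi)^{-4}=1/90$, we have $\nu_2\ge\sqrt{90}$. Mixing the functions $\sqrt2\sin j\pi u$ with weights $90/(j\pi)^4$ gives equality.

*Lower bounds.* Suppose that the likelihood ratio of one coordinate satisfies, under the null,
$$p^{1/2}(L-1)=t'Y+o_{L^2}(1),\qquad EY^2=1,\qquad EY^4=O(1).$$
By Lindeberg's theorem and a Taylor expansion, the log-likelihood ratio of $p$ coordinates tends to $\mathcal N(-t'^2/2,t'^2)$. The Neyman–Pearson power then tends to $\Phi(t'-z_{1-\alpha})$.

In case (ii), $N\delta\to0$. Lemmas 3 and 4 give this expansion for $\Pi_\delta$, with $t'=t$ and $Y$ the standardized $W$. Lemma 2 and (S.6) give the lower bound.

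This also proves the remark on runs in Section 2.4. The sums $\sum\xi_i\xi_{i+1}$ and $\sum\xi_i\xi_{i+2}$ have equal null variances, asymptotic to $\tau^2N$. The first therefore has limiting correlation $1/\sqrt2$ with $W$, and Le Cam's third lemma applies.

In case (i), choose a finitely supported random $f\in\mathcal L$ with $\|f\|_q=1$ such that $\bar A=E(f'\otimes f')$ has norm close to $\nu_q$. Take $d=\pm\varepsilon f$ with a fair sign, and densities $1+(1-\lambda)d'$ and $1-\lambda d'$. Expand the likelihood ratio with respect to uniform samples in powers of $\varepsilon$. The terms are orthogonal, those of odd order vanish, and the term of order $j$ has squared norm at most $(C_fN\varepsilon^2)^j/j!$, where $C_f$ depends on the law of $f$.

Since $N\varepsilon^2\asymp p^{-1/2}$, the orders $j\ge4$ are negligible. The term of order two is a degenerate quadratic form with a bounded kernel, and its variance is asymptotic to $\tau^2N^2\varepsilon^4\|\bar A\|^2/2$. The expansion thus holds with $t'=t\|\bar A\|/\nu_q$, which is arbitrarily close to $t$.

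*Upper bounds: the common argument.* Let $\mu_0=p^{-1/4}$ in case (i), and $\mu_0=p^{-1/4}N^{-1}$ in case (ii). In both cases $\mu_0p^{1/2}\to\infty$. Call coordinate $k$ *regular* if $\mu_k\le\mu_0$. In each case we construct rank statistics $R_k$ with these properties:

(a) $ER_k=0$ if $F_k=G_k$, and $\operatorname{var}R_k=O(1+\mu_k)$ always.

(b) Uniformly over regular coordinates, $\operatorname{var}R_k\to1$ and the fourth central moments are bounded.

Fix $\alpha'<\alpha$, and reject when
$$\sum_kT_k>B_0p^{1/2}\quad\text{or}\quad\sum_kR_k>z_{1-\alpha'}p^{1/2}.$$
For large fixed $B_0$, this test eventually has level $\alpha$. By (S.7), for large fixed $B$ its power is arbitrarily close to one whenever $\sum_k\mu_k>Bp^{1/2}$.

It remains to consider sequences of alternatives with $\rho_q\ge\varepsilon$ and
$$\sum_k\mu_k\le Bp^{1/2}.\tag{S.10}$$
Only $o(p)$ coordinates are then irregular, and they contribute $o(p)$ to the variance. By Lyapunov's theorem, $p^{-1/2}\sum_k(R_k-ER_k)$ is asymptotically standard normal. It therefore suffices to make $\liminf p^{-1/2}\sum_kER_k$ at least $t$, up to an arbitrarily small loss, and then let $\alpha'\uparrow\alpha$.

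*Case (ii).* Take $R_k=W_k/(2\tau^2N)^{1/2}$. As $p/N^4\to\infty$, we have $\mu_0=o(N^{-2})$. By (S.4), regular coordinates satisfy $\|d_k\|_\infty=o(N^{-3/2})$, so Lemma 4 gives (a) and (b).

Here $\varepsilon^2\asymp(N^5p)^{-\theta}$ and $(N^2p)^{-1/2}=o(\varepsilon^2)$. Since $2\theta<1$, (S.4) and (S.10) give
$$p^{-1}\sum_{k\ \rm irregular}\|d_k\|_q^2\le CB\big\{(N^2p)^{-1/2}+(\mu_0p^{1/2})^{2\theta-1}(N^5p)^{-\theta}\big\}=o(\varepsilon^2).$$
The decomposition in Lemma 1, restricted to $[0,1]$, gives
$$\|K*d_k\|_\infty\le\|\ell_k\|_\infty+CN^{1/2}\|e_k\|_2\le C(\mu_k/N)^{1/2}.$$
Minkowski's inequality now yields
$$p^{-1}\sum_{k\ \rm regular}\|\tilde d_k\|_q^2\ge\{1-o(1)\}\varepsilon^2.$$

On regular coordinates, $\|(K*d_k)'\|_\infty\le N\|d_k\|_\infty=o(1)$. As $\tilde d_k$ has mean zero, Lemma 5 applies to $\tilde d_k/\{1+o(1)\}$. Together with Jensen's inequality, it gives
$$p^{-1}\sum_k\|\tilde d_k\|_2^2\ge\{1-o(1)\}\delta^3/3.$$
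By Lemma 4, applied to all coordinates,
$$p^{-1/2}\sum_kER_k\ge\{1-o(1)\}\frac{\sqrt2}3\tau N^{5/2}p^{1/2}\delta^3-O(B/N)\to t.$$

*Case (i).* We follow the minimum-norm method of Ingster and Suslina (2003). Let $A_*$ be the point of least norm in the closure of the convex hull defining $\nu_q$. Then $\|A_*\|=\nu_q$, and $\langle f',A_*f'\rangle\ge\nu_q^2\|f\|_q^2$ for all $f\in\mathcal L$.

Fix a small $\eta>0$. Let $Pf\in\mathcal L$ be the convolution of the odd 2-periodic extension of $f$ with a smooth even probability density supported in $[-\eta,\eta]$. Then $(Pf)'=\bar Pf'$, where $\bar P$ is a self-adjoint contraction of $L^2[0,1]$ with a smooth kernel.

Approximate the smooth kernel $\bar PA_*\bar P$ in $C^2$ by a symmetric polynomial, and center this polynomial in each variable. Integrating by parts, we obtain a centered polynomial kernel $A$ with $0<\|A\|\le\nu_q+\eta$ and
$$\vartheta\overset{\rm def}=\langle d',Ad'\rangle\ge\nu_q^2\|Pd\|_q^2-\eta\|d\|_2^2.$$
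With $d$ extended by zero, Lemma 1 gives
$$\|d-Pd\|_q\le C\sup_{0\le h\le\eta}\|d(\cdot+h)-d\|_{L^q(\mathbb R)}\le C(\eta+N^{-1})^{1/8}(\mu/N)^{1/2}+C(\mu N^{-5/2})^\theta.$$
Here $\varepsilon^2\asymp(N^2p)^{-1/2}$ and $(N^5p)^{-\theta}=o(\varepsilon^2)$. By (S.10), the bound $\|d\|_2^2\le C\mu/N$, and the inequalities of Minkowski and Jensen,
$$p^{-1}\sum_k\vartheta_k\ge\nu_q^2\varepsilon^2\{1-C'\eta^{1/8}-o(1)\},\tag{S.11}$$
where $C'$ may depend on $B$, $t$ and $q$, but not on $\eta$.

The functional $\vartheta$ is a quadratic form in finitely many quantities $\int H^j\,d(F-G)$, each of which is $O(\|d\|_2)$. It is therefore the mean of a two-sample U-statistic $\widehat\vartheta$ with a bounded rank kernel of fixed order. Take $R_k=\tau N\widehat\vartheta_k/(\sqrt2\|A\|)$.

The kernels in the Hoeffding decomposition of $\widehat\vartheta$ (Lee (1990)) are multiples of the derivatives of $\vartheta$ with respect to $(F,G)$. With constants depending on $A$, we obtain the following.

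- The first-order kernels are $O(\|d\|_2)$. Their contribution to $R$ has $L^4$ norm $O(N^{1/2}\|d\|_2)=O(\mu^{1/2})$.
- Each term of order $j\ge2$ in $\widehat\vartheta$ is degenerate with a bounded kernel, and so has $L^4$ norm $O(N^{-j/2})$.
- Under the null, the second-order term is
$$\frac{\sum_{i\ne j}A(X_i,X_j)}{(m)_2}+\frac{\sum_{i\ne j}A(Y_i,Y_j)}{(n)_2}-\frac{2\sum_{i,j}A(X_i,Y_j)}{mn},$$
with variance asymptotic to $2\|A\|^2/(\tau N)^2$.
- The variances of the second-order kernels are expectations of bounded rank functions of a fixed number of observations. By (S.8), they are within $O(\|d\|_\infty)$ of their null values.

These facts give (a) and (b). By (S.11),
$$\liminf p^{-1/2}\sum_kER_k\ge t(1-C'\eta^{1/8})\nu_q/(\nu_q+\eta).$$
Letting $\eta\downarrow0$ completes the proof. ∎

### S6. Proof of Theorem 3

Constants here may depend on $\gamma$. Let $S_i=\sum_{l\le i}(2\xi_l-1)$ and $\kappa=\max_i|S_i|=n\widehat K$. Under $P_0$, $S$ is a simple random walk bridge. Let $D=\max S-\min S$. We first show that, for $j\ge1$,
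$$E\{(D+j)^{\gamma-1}1(\max S\le j)\}\le C(j^2/n)(n^{1/2}+j)^{\gamma-1}.\tag{S.12}$$

Put $b(y)=\binom{2n}{n+y}/\binom{2n}n$. For positive integers $a$, reflection gives $\operatorname{pr}(\max S\ge a)=b(a)$, and $1-a^2/n\le b(a)\le e^{-a^2/(2n)}$. This proves (S.12) for $j\ge n^{1/2}$.

For $j<n^{1/2}$, put $a=j+1$, and let $x\ge n^{1/2}$ be an integer. Repeated reflection gives, with $w=a+x$,
$$\operatorname{pr}(\max S<a,\ \min S\le-x)=\sum_{l\ge1}\{b(lw+a)-2b(lw)+b(lw-a)\}.$$
Direct calculation shows that
$$|b(y+1)-2b(y)+b(y-1)|=\frac{|4y^2-2n-2|}{(2n+1)(2n+2)}\frac{\binom{2n+2}{n+1+y}}{\binom{2n}n}\le\frac Cne^{-y^2/(4n)}.$$
Since $lw-a\ge lx$, the probability is at most $C(j^2/n)e^{-x^2/(4n)}$. Combining this tail bound with $\operatorname{pr}(\max S\le j)\le(j+1)^2/n$ proves (S.12).

Now use $\Pi_\delta$ with $\delta=\varepsilon$, independently across coordinates, so that $\rho_\infty=\varepsilon$. The description of $P_{\Pi_\delta}$ in the proof of Lemma 3 holds for all $\delta<1$. Because $L_j\equiv1$ for $j\le2$, we may generate the alternative word from a null word by sorting the random window only when $J\ge3$. Let $\kappa'$ be the resulting value of $\kappa$.

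Suppose that the window occupies positions $i+1,\ldots,i+j$. The two paths agree outside it, and both stay within $j$ of $S_i$ inside it. Hence $|\kappa'-\kappa|\le j$, and $\kappa'=\kappa$ unless $S_i$ is within $j$ of $\max S$ or $\min S$. A cyclic shift by $i$ preserves $P_0$ and $D$, and turns $\max S-S_i$ into $\max S$. Since $\kappa\le D$, symmetry and (S.12) give
$$n^{-\gamma/2}E|\kappa'^\gamma-\kappa^\gamma|\le Cn^{-3/2}E\big\{J^3(1+Jn^{-1/2})^{\gamma-1}1(J\ge3)\big\}\le C(n^{1/2}\delta)^3.$$
The last step uses $j^3\le5(j)_3$ for $j\ge3$, the bound $N\delta=O(n^{1/2})$, and the identity
$$E\{(J)_3f(J)\}=(N)_3\delta^3Ef\{3+\mathrm{Bin}(N-3,\delta)\}.$$

The coupled values of $\sum_k(n^{1/2}\widehat K_k)^\gamma$ thus differ in $L^1$ by at most $Cp(n^{1/2}\delta)^3=o(p^{1/2})$. Under the null, the summands are independent, have bounded moments of every order, and converge in law to a nondegenerate limit by Smirnov's theorem. Their sum is therefore asymptotically normal, with standard deviation of order $p^{1/2}$. Under the prior it has the same limit, with the same centering and scaling. The average power is at most $\alpha+o(1)$, and hence so is the worst-case power. ∎
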